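\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bg}{\bar{\gamma}}

\begin{document}

\title{On the Exact Approximability of Weakly Submodular\\Maximization over a General Matroid Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
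\maketitle

\begin{abstract}
We determine the best possible approximation ratio for maximizing a monotone $\gamma$-weakly submodular function subject to an arbitrary matroid constraint. For every $\gamma \in (0,1)$, this ratio is $1 - e^{-\gamma t}$, where $t$ is the positive solution of $t(1 - (1-\gamma)e^{-t}) = \gamma$. Our algorithm is based on a new rounding procedure for the base polytope of a matroid, which preserves marginals and never queries the objective function. The matching impossibility result applies to every algorithm that makes a sub-exponential number of value queries.

\medskip

\noindent \textbf{keywords:} submodularity ratio, weakly submodular function, matroid constraint, randomized rounding, query complexity
\end{abstract}

\section{Introduction}

Submodular set functions are the standard model for diminishing returns, and the maximization of monotone functions of this kind is well understood. Under a cardinality constraint, the greedy algorithm has an approximation ratio of $1 - 1/e$~\cite{NWF78}, and polynomially many value queries do not suffice for any better constant~\cite{NW78}. C\u{a}linescu et al.~\cite{CCPV11} proved that the same ratio can be obtained under an arbitrary matroid constraint. They first find a fractional solution using the Continuous Greedy algorithm, and then round it without loss using pipage rounding (swap rounding~\cite{CVZ10} can be used instead).

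Many objectives that arise in applications, such as subset selection for regression, are not submodular. To handle them, Das and Kempe~\cite{DK18} introduced \emph{$\gamma$-weakly submodular functions}, in which the gain from adding a set of elements exceeds the sum of the gains of its individual elements by a factor of at most $1/\gamma$. For cardinality constraints, the approximability of these functions is known exactly. The greedy algorithm achieves $1 - e^{-\gamma}$~\cite{DK18}, and Harshaw et al.~\cite{HFWK19} showed that this is optimal.

Matroid constraints have proved harder to understand. Feldman and Ward~\cite{FW26} recently showed that the greedy algorithm has no constant approximation ratio for any $\gamma < 1$, even over a partition matroid. Zhang et al.~\cite{ZFCQT26} then showed that for a fixed $\gamma$ its ratio decays like the inverse square root of the rank, matching a guarantee of Gatmiry and Gomez-Rodriguez~\cite{GG18}. Other algorithms do achieve a constant ratio. Chen et al.~\cite{CFK18} obtained $(1 + 1/\gamma)^{-2}$ using Residual Random Greedy, and Fu et al.~\cite{FQTWZ26}, building on the Poisson process of Ganz Rozenman et al.~\cite{GKSS26}, improved this to
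\begin{equation} \label{eq:previous}
	1 - \Big(\frac{\gamma}{2 - \gamma}\Big)^{\gamma^2 / (2(1-\gamma))} \enspace.
\end{equation}
Better guarantees are known under additional assumptions on the objective, such as a good bound on the upper submodularity ratio of Thiery and Ward~\cite{TW22,FQTWZ26}. Without such assumptions, a recognized obstacle is that pipage and swap rounding are no longer lossless~\cite{FQTWZ26,TW22}.

The above works leave a gap between~\eqref{eq:previous} and $1 - e^{-\gamma}$ for every $\gamma \in (0,1)$. In this paper, we close this gap for all values of $\gamma$ and for general matroids. Let
\begin{equation} \label{eq:ell}
	\ell(s) \triangleq \frac{s}{\gamma} \cdot \big(1 - (1 - \gamma)e^{-s}\big) \enspace,
\end{equation}
and let $t = t_\gamma$ be the solution of $\ell(t) = 1$. Since $\ell$ is increasing, $\ell(0) = 0$ and $\ell(1) > 1$, this solution is unique and belongs to $(0,1)$.

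\begin{theorem} \label{thm:algorithm}
For every $\gamma \in (0,1)$ and $\varepsilon > 0$, there is a randomized algorithm that obtains, in expectation, $(1 - e^{-\gamma t_\gamma} - \varepsilon)$-approximation for maximizing a non-negative monotone $\gamma$-weakly submodular function subject to an arbitrary matroid over $n$ elements. Its running time is polynomial in $n$, $1/\gamma$ and $1/\varepsilon$.
\end{theorem}

\begin{theorem} \label{thm:hardness}
For every two constants $\gamma \in (0,1)$ and $\varepsilon > 0$, any (possibly randomized) algorithm that obtains $(1 - e^{-\gamma t_\gamma} + \varepsilon)$-approximation for this problem makes $2^{\Omega(n)}$ value queries. This holds even for simplified partition matroids.
\end{theorem}

For example, for $\gamma = 1/2$ the optimal ratio is roughly $0.285$, whereas the previous bounds were $0.240$ and $0.393$. The optimal ratio lies strictly between the previous bounds for every $\gamma \in (0,1)$.\footnote{For $c = 1/\gamma - 1$, the ratio~\eqref{eq:previous} equals $1 - e^{-\gamma s}$, where $s$ solves $(e^{2cs} - 1)/(2c) = 1$. Since $\ell(s) = s + cs(1 - e^{-s}) < s + cs^2 < (e^{2cs} - 1)/(2c)$, we have $s < t_\gamma < 1$.} Thus, cardinality and matroid constraints are equally hard only in the submodular case.

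The main ingredient of Theorem~\ref{thm:algorithm} is the following rounding result. For a non-negative vector $\vz$, let $R(\vz)$ be a random set containing every element $u$, independently, with probability $1 - e^{-z_u}$.

\begin{theorem} \label{thm:rounding}
There is a randomized procedure that, given a matroid and a point $\vx$ in its base polytope, uses polynomially many arithmetic operations and independence queries, and outputs a base $S$ such that $\Pr[u \in S] = x_u$ for every element $u$, and
\[
	\bE[f(S)] \geq \bE[f(R(t_\gamma \cdot \vx))]
\]
for every $\gamma \in (0,1)$ and every monotone $\gamma$-weakly submodular function $f$.
\end{theorem}

Notice that the procedure depends on neither $f$ nor $\gamma$. Pipage and swap rounding move mass between two elements at a time, and may lose value to complementarity in each move. Our procedure instead turns a whole unit of fractional mass into a single element in one step. In a partition matroid, this unit can simply be one of the parts. In a general matroid, the mass that has to be removed depends on the element selected. We show that this dependence can always be described by a chain of nested partitions, and that such a dependence costs nothing.

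\section{Preliminaries}

\paragraph{Set Functions.}
Let $N$ be a ground set of size $n$. We write $S + u$ and $S - u$ for $S \cup \{u\}$ and $S \setminus \{u\}$. For $f \colon 2^N \to \bR$, we let $f(T \mid S) \triangleq f(S \cup T) - f(S)$ and $f(u \mid S) \triangleq f(\{u\} \mid S)$. The function $f$ is monotone if these values are never negative, and a monotone $f$ is $\gamma$-weakly submodular if
\begin{equation} \label{eq:weak}
	\gamma \cdot f(T \mid S) \leq \sum_{u \in T \setminus S} f(u \mid S) \qquad \forall\; S \subseteq T \subseteq N \enspace.
\end{equation}
Algorithms access $f$ through value queries. We denote by $\one_S$ the characteristic vector of $S$, and use the shorthands $\vx(S) \triangleq \sum_{u \in S} x_u$ and $v^+ \triangleq \max\{v, 0\}$.

\paragraph{Matroids.}
The base polytope $\cB(\cM)$ of a matroid $\cM$ with rank function $r$ is the convex hull of the characteristic vectors of its bases. It consists of the vectors $\vx \geq 0$ such that $\vx(X) \leq r(X)$ for every $X \subseteq N$, with equality for $X = N$. We denote by $\cM / S$ the matroid obtained by contracting $S$. In a \emph{simplified partition matroid}, the ground set is split into parts, and the independent sets are those that have at most one element in each part.

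\paragraph{The Poisson Extension.}
For $\vz \in \bR_{\geq 0}^N$, let $F(\vz) \triangleq \bE[f(R(\vz))]$. This reparametrization of the multilinear extension is familiar from the submodular case~\cite{DRY11,FNS11}. The function $F$ is smooth, and differentiating it gives
\begin{equation} \label{eq:gradient}
	\partial_u F(\vz) = \bE[f(u \mid R(\vz))] \enspace.
\end{equation}
The set $R(\vz + \vy)$ is distributed like the union of independent copies of $R(\vz)$ and $R(\vy)$. Furthermore, $R(\vy)$ can be generated by drawing a Poisson number, of mean $\vy(N)$, of independent samples from the distribution $\vy / \vy(N)$.

\section{Rounding Procedure} \label{sec:rounding}

In this section, we prove Theorems~\ref{thm:algorithm} and~\ref{thm:rounding}. A \emph{hierarchy} on a non-empty set $U$ is a family $(\Pi_\lambda)_{\lambda \in [0,1)}$ of partitions of $U$ into \emph{blocks}, which become coarser as the level $\lambda$ grows. We require that there are levels $0 = \lambda_0 < \lambda_1 < \dotsb < \lambda_h = 1$ such that $\Pi_\lambda$ is constant on every interval $[\lambda_{i-1}, \lambda_i)$. Given a hierarchy, a distribution $\vp$ on $U$ and an element $u$ in the support of $\vp$, we denote by $\vp^u_\lambda$ the distribution $\vp$ conditioned on the block of $\Pi_\lambda$ that contains $u$. Each step of our procedure draws $u$ from $\vp$, adds it to the solution, and replaces the fractional point $\vx$ with
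\begin{equation} \label{eq:step}
	\vx^u \triangleq \vx - \int_0^1 \vp^u_\lambda \, \mathrm{d}\lambda \enspace.
\end{equation}
The next two lemmas state that such a step can always be made feasible, and that it loses no value.

\begin{lemma} \label{lem:feasible}
Given a matroid $\cM$ of positive rank and $\vx \in \cB(\cM)$, one can find, using polynomially many operations, a hierarchy on a set $U$ of non-loop elements and a distribution $\vp$ on $U$ such that $x^u_u = 0$ and $\vx^u \in \cB(\cM / \{u\})$ for every $u$ in the support of $\vp$.
\end{lemma}

\begin{lemma} \label{lem:value}
Consider any hierarchy and distribution $\vp$ such that $\vx^u \geq 0$ for every $u$ in the support of $\vp$. If $f$ is monotone and $\gamma$-weakly submodular, and $u$ is drawn from $\vp$, then $\bE[f(R(t \vx^u) + u)] \geq F(t \vx)$.
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{Hierarchical Rounding} $(\cM, \vx)$} \label{alg:rounding}
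Let $S \gets \varnothing$.\\
\While{$S$ is not a base of $\cM$}
{
	Find a hierarchy and a distribution $\vp$ by applying Lemma~\ref{lem:feasible} to $\cM / S$ and $\vx$.\\
	Draw an element $u$ from $\vp$.\\
	Update $S \gets S + u$ and $\vx \gets \vx^u$.
}
\Return $S$.
\end{algorithm}

Before proving these lemmas, let us explain how they imply the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
By Lemma~\ref{lem:feasible}, Algorithm~\ref{alg:rounding} keeps $S$ independent and $\vx \in \cB(\cM / S)$, and thus, it ends with a base $S$ and with $\vx = 0$. An iteration does not change the expectation of $\one_S + \vx$ because $\bE[\one_{\{u\}}] = \bE[\vp^u_\lambda] = \vp$. Additionally, an iteration does not decrease the expectation of $f(S \cup R(t\vx))$. This follows by applying Lemma~\ref{lem:value} to the function $f(S \cup \cdot)$, which is also monotone and $\gamma$-weakly submodular.
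\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
We run Continuous Greedy~\cite{CCPV11} on $F$ until time $t$, and then round. Delete all loops, let $O$ be an optimal base, and let $\OPT \triangleq f(O)$. By~\eqref{eq:weak}, every marginal contribution is at most $f(N \mid \varnothing) \leq n \cdot \OPT / \gamma$. Set $\eta \triangleq \varepsilon / 5$, $m \triangleq \lceil n / \eta \rceil$ and $\vx_0 \triangleq 0$ (we may assume $\varepsilon < 1$). For $i = 0, \dotsc, m - 1$, we estimate the derivatives $\partial_u F(t\vx_i)$ by sampling~\eqref{eq:gradient}, find a base $B_i$ of maximum estimated weight, and set $\vx_{i+1} \triangleq \vx_i + \one_{B_i} / m$. By Hoeffding's inequality, polynomially many samples make all the estimates accurate up to $\eta \cdot \OPT / n$ with probability at least $1 - \eta$. When this happens, \eqref{eq:weak} and monotonicity give
\[
	\sum_{u \in B_i} \partial_u F(t\vx_i)
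	\geq \sum_{u \in O} \partial_u F(t\vx_i) - 2\eta \cdot \OPT
	\geq \gamma \cdot (\OPT - F(t\vx_i)) - 2\eta \cdot \OPT \enspace.
\]
For every $u \in B_i$, we have $R(\frac{t}{m} \one_{B_i}) = \{u\}$ with probability at least $\frac{t}{m} e^{-tn/m} \geq \frac{t}{m}(1 - \eta)$. Hence, by monotonicity, $F(t\vx_{i+1}) - F(t\vx_i) \geq \frac{t}{m}(1 - \eta) \sum_{u \in B_i} \partial_u F(t\vx_i)$. Solving the resulting recursion yields
\[
	\OPT - F(t\vx_m) \leq \big(e^{-\gamma t(1 - \eta)} + 2\eta\big) \cdot \OPT \leq (e^{-\gamma t} + 3\eta) \cdot \OPT \enspace.
\]
We now apply Algorithm~\ref{alg:rounding} to $\vx_m \in \cB(\cM)$. To keep the numbers short, after every iteration we round the coordinates of $\vx$ down to multiples of $1/Q$ for $Q \triangleq \lceil n^3 / (\gamma\eta) \rceil$, and then raise them one at a time as far as the rank constraints allow. This returns $\vx$ to the base polytope, keeps its coordinates multiples of $1/Q$, and costs at most $\eta \cdot \OPT$ over all iterations. Altogether, the expected value of the output is at least $(1 - e^{-\gamma t} - 5\eta) \cdot \OPT$.
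\end{proof}

The proof of Lemma~\ref{lem:value} uses weak submodularity only through the next observation, which says that $F$ cannot grow along a ray faster than $\ell$ does.

\begin{observation} \label{obs:ray}
If $\vz, \vy \geq 0$ and $s \triangleq \vy(N) \in (0, t]$, then
\[
	\vy \cdot \nabla F(\vz + \vy) \leq \frac{s \cdot \ell'(s)}{\ell(s)} \cdot [F(\vz + \vy) - F(\vz)] \enspace.
\]
\end{observation}
\begin{proof}
Let $v_1, v_2, \dotsc$ be independent samples from $\vy / s$, and let $a_j \triangleq \bE[f(\{v_1, \dotsc, v_j\} \mid R(\vz))]$. By~\eqref{eq:weak} and monotonicity, $d_j \triangleq j a_1 / \gamma - a_j \geq 0$. Writing $P_j(\sigma) \triangleq e^{-\sigma} \sigma^j / j!$, we have $\ell(\sigma) = P_1(\sigma) + \gamma^{-1} \sum_{j \geq 2} j P_j(\sigma)$. Therefore,
\[
	\frac{F(\vz + \sigma \vy / s) - F(\vz)}{\ell(\sigma)}
	= \frac{\sum_{j \geq 1} P_j(\sigma) a_j}{\ell(\sigma)}
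	= a_1 - \sum_{j \geq 2} d_j \cdot \frac{\gamma \sigma^{j - 2}}{j!} \cdot \frac{\sigma}{e^\sigma - 1 + \gamma} \enspace.
\]
The observation states that the derivative of this expression at $\sigma = s$ is not positive. Thus, it suffices to show that $\sigma / (e^\sigma - 1 + \gamma)$ is non-decreasing on $(0, t]$, or equivalently, that $e^\sigma (1 - \sigma) \geq 1 - \gamma$ in this range. The left hand side is decreasing in $\sigma$, and the equality $\ell(t) = 1$ can be rewritten as $1 - \gamma = e^t (1 - t) / (e^t - t)$. The observation follows since $e^t - t \geq 1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
We connect $t\vx^u$ to $t\vx$ by the random path
\[
	\vz_\lambda \triangleq t\vx - t \int_\lambda^1 \vp^u_s \, \mathrm{d}s \qquad (\lambda \in [0,1]) \enspace,
\]
and define $G(\lambda) \triangleq \bE[F(\vz_\lambda) - F(\vz_0)]$. The function $G$ is continuous and piecewise smooth.

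Fix $\lambda \in (0,1)$, and condition on the block of $\Pi_\lambda$ that contains $u$. This block determines $\vp^u_s$ for all $s \geq \lambda$, and hence, it determines $\vz_\lambda$. For $s \leq \lambda$, the partition $\Pi_s$ refines $\Pi_\lambda$, and so the conditional expectation of $\vp^u_s$ is $\vp^u_\lambda$. Thus, the conditional expectation of $\vz_\lambda - \vz_0 = t \int_0^\lambda \vp^u_s \, \mathrm{d}s$ is $t\lambda \cdot \vp^u_\lambda$. In other words, although the path is not a ray, it behaves like one in expectation. Except at finitely many levels, we get
\[
	G'(\lambda)
	= \bE[t \vp^u_\lambda \cdot \nabla F(\vz_\lambda)]
	= \frac{1}{\lambda} \cdot \bE[(\vz_\lambda - \vz_0) \cdot \nabla F(\vz_\lambda)]
	\leq \frac{t \cdot \ell'(t\lambda)}{\ell(t\lambda)} \cdot G(\lambda) \enspace,
\]
where the inequality follows from Observation~\ref{obs:ray} since $\vz_\lambda - \vz_0$ is non-negative and has total mass $t\lambda$. It follows that $G(\lambda) / \ell(t\lambda)$ is non-increasing. As $\ell(t) = \ell'(0) = 1$, this implies
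\[
	F(t\vx) - \bE[F(\vz_0)]
	= G(1)
	\leq \lim_{\lambda \downarrow 0} \frac{G(\lambda)}{\ell(t\lambda)}
	= \bE[\vp^u_0 \cdot \nabla F(\vz_0)]
	= \bE[\partial_u F(\vz_0)] \enspace.
\]
The last equality holds because the block of $\Pi_0$ containing $u$ determines $\vz_0$, and given this block, $u$ is distributed according to $\vp^u_0$. The lemma now follows from~\eqref{eq:gradient} since $\vz_0 = t\vx^u$.
\end{proof}

It remains to prove Lemma~\ref{lem:feasible}. Given a vector $\vx$ and a hierarchy on $U \subseteq N$, we define the \emph{capacity} of a set $X \subseteq N$ as
\[
	q(X) \triangleq \vx(X \setminus U) + \int_0^1 |\{B \in \Pi_\lambda \mid B \cap X \neq \varnothing\}| \, \mathrm{d}\lambda \enspace.
\]
On subsets of $U$, the capacity is an average of rank functions of partition matroids. The next lemma fits such a function between $\vx$ and the rank function. For the sake of the induction, we state it for real-valued functions.

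\begin{lemma} \label{lem:hierarchy}
Let $N \neq \varnothing$, and let $r \colon 2^N \to \bR$ be a monotone submodular function with $r(\varnothing) = 0$ and $r(\{u\}) = 1$ for all $u \in N$. Let $\vx \geq 0$ obey $\vx(X) \leq r(X)$ for all $X \subseteq N$, with equality for $X = N$. Then, there is a hierarchy on a subset of $N$ such that $\vx(X) \leq q(X) \leq r(X)$ for all $X \subseteq N$.
\end{lemma}
\begin{proof}
We use induction on $|N|$. If $|N| = 1$, then the only hierarchy on $N$ works. Otherwise, let $w$ minimize $x_w$, let $v \neq w$ minimize $r(\{v, w\})$, and set $\delta \triangleq r(\{v, w\}) - 1 \geq 0$ and $\eta \triangleq \min\{\delta, x_w\}$. Define $\vx^- \triangleq \vx - \eta \one_{\{w\}}$ and
\[
	r^-(X) \triangleq \min_{Y \supseteq X} \{r(Y) - \eta \cdot \one[w \in Y]\} = \min\{r(X), r(X + w) - \eta\} \enspace.
\]
The first form shows that $r^-$ is monotone and submodular (consider the union and intersection of two minimizers), and that $\vx^-(X) \leq r^-(X)$, with equality for $X = N$. The second form shows that $r^-(\varnothing) = 0$, and that $r^-(\{u\}) = 1$ for every $u \neq w$, by the choice of $v$. We consider two cases, and in each one we apply the induction hypothesis to some $r'$ and $\vx'$ over $N - w$. We denote by $U'$ and $q'$ the ground set and capacity of the resulting hierarchy.

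\paragraph{Case 1: \boldmath$x_w \leq \delta$.}
In this case $x^-_w = 0$, and we let $r'$ and $\vx'$ be the restrictions of $r^-$ and $\vx^-$ to $N - w$. We keep the resulting hierarchy unchanged. For $X \subseteq N - w$, we have $q(X) = q'(X)$ and $q(X + w) = q'(X) + x_w$, and the required inequalities follow from $\vx(X) \leq q'(X) \leq \min\{r(X), r(X + w) - x_w\}$.

\paragraph{Case 2: \boldmath$\delta < x_w$.}
In this case $\eta = \delta$ and $r^-(\{v, w\}) = 1$, and we let $v$ stand for the pair $\{v, w\}$. Formally, $\vx'$ agrees with $\vx$ except that $x'_v \triangleq x_v + x_w - \delta$, and for $X \subseteq N - v - w$,
\[
	r'(X) \triangleq r^-(X) \qquad \text{and} \qquad r'(X + v) \triangleq r^-(X + v + w) = r(X + v + w) - \delta \enspace.
\]
If $v \notin U'$, we keep the resulting hierarchy unchanged. Otherwise, we add $w$ to it, as a singleton block at the levels $\lambda < \delta$, and as a member of the block of $v$ at the levels $\lambda \geq \delta$.

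Fix $X \subseteq N - v - w$. In either situation, $q(X) = q'(X)$ and $q(X + v + w) = q'(X + v) + \delta$, which gives the required inequalities for $X$ and $X + v + w$. Next, for $u \in \{v, w\}$,
\begin{equation} \label{eq:chain}
	\vx(X + u) \leq \vx'(X + v) \leq q'(X + v) \leq r(X + v + w) - \delta \leq r(X + u) \enspace,
\end{equation}
where the first inequality holds since $\delta < x_w \leq x_v$, and the last holds by submodularity since $r(\{v, w\}) - r(\{u\}) = \delta$. If $v \notin U'$, then $q(X + u) = q'(X) + x_u$ lies between $\vx(X + u)$ and $q'(X + v)$, and we are done by~\eqref{eq:chain}. If $v \in U'$, let $d$ be the first level at which the block of $v$ meets $X$ (or $1$ if there is no such level). Then,
\[
	q(X + v) = q'(X + v) = q'(X) + d \qquad \text{and} \qquad q(X + w) = q'(X) + \max\{d, \delta\} \enspace.
\]
We are again done by~\eqref{eq:chain}, together with $q'(X) + \delta \leq r^-(X) + \delta \leq r(X + w)$.
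\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Delete the loops (on which $\vx$ vanishes), and apply Lemma~\ref{lem:hierarchy} to the rank function $r$. The proof of that lemma is a recursion of depth less than $n$, in which every element stands for a set of original elements. The function used at a given depth maps $X$ to the minimum of $r(Y) - \sum_j \eta_j \cdot \one[W_j \subseteq Y]$ over the sets $Y$ that contain all the elements that $X$ stands for. Here, $\eta_j$ and $W_j$ are the value of $\eta$ and the set that $w$ stood for in the $j$-th earlier call. The minimized expression is submodular in $Y$, and submodular functions can be minimized in strongly polynomial time~\cite{S00}. Hence, the hierarchy can be found using polynomially many operations.

Since $\vx(N) = r(N)$, we have $\vx(N) = q(N)$, and so $\vx(U) = q(U)$. Thus, for every $B \subseteq U$,
\begin{equation} \label{eq:enough}
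	\vx(B) \geq q(U) - q(U \setminus B) = \int_0^1 |\{B' \in \Pi_\lambda \mid B' \subseteq B\}| \, \mathrm{d}\lambda \enspace.
\end{equation}
We now distribute $\vx$ among the blocks, from the bottom level upwards. Initially, let $\vb$ be the restriction of $\vx$ to $U$. For $i = 1, \dotsc, h$ and every block $B$ of $\Pi_{\lambda_{i-1}}$, let $\vp_{i,B}$ be the distribution on $B$ that is proportional to $\vb$, and subtract $(\lambda_i - \lambda_{i-1}) \cdot \vp_{i,B}$ from $\vb$. The mass removed from $B$ up to and including round $i$ is the integral in~\eqref{eq:enough} restricted to $[0, \lambda_i)$. Therefore, $\vp_{i,B}$ is well defined and $\vb$ remains non-negative. The total mass removed is $q(U) = \vx(U)$, and hence, on the set $U$,
\begin{equation} \label{eq:decomposition}
	\vx = \sum_{i=1}^h (\lambda_i - \lambda_{i-1}) \sum_{B \in \Pi_{\lambda_{i-1}}} \vp_{i,B} \enspace.
\end{equation}

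Let $\vp \triangleq \vp_{h,B}$ for an arbitrary block $B$ of the top partition. From round $i$ onwards, the restriction of $\vb$ to a block of $\Pi_{\lambda_{i-1}}$ changes only by scaling. Thus, for $u$ in the support of $\vp$ and $\lambda \in [\lambda_{i-1}, \lambda_i)$, we have $\vp^u_\lambda = \vp_{i,B}$, where $B$ is the block of $\Pi_\lambda$ containing $u$. This means that $\vx^u$ is obtained from $\vx$ by deleting from~\eqref{eq:decomposition} the blocks that contain $u$. In particular, $\vx^u \geq 0$ and $x^u_u = 0$. Similarly, $\hat{\vx} \triangleq \vx^u + \one_{\{u\}}$ is obtained by replacing the distributions of these blocks with $\one_{\{u\}}$. Every block still carries a distribution supported inside it, and so $\hat{\vx}(X) \leq q(X) \leq r(X)$ for every $X$, with equality for $X = N$. Hence, $\hat{\vx} \in \cB(\cM)$ and $\hat{x}_u = 1$, which implies $\vx^u \in \cB(\cM / \{u\})$.
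\end{proof}

\section{Bad Instance} \label{sec:hardness}

In this section, we prove Theorem~\ref{thm:hardness}. As in~\cite{HFWK19,NW78,V13}, we hide a valuable solution that looks like any other solution to a query containing only a small fraction of it. The matroid is a simplified partition matroid with $k$ parts of $m$ elements each, where $m$ is a large constant, and the hidden solution $O$ is a uniformly random base.

Given a set $S$, pick a uniformly random part, and let $J$ and $I$ be the numbers of elements of $S \setminus O$ and $S \cap O$ in it. The objective depends only on the law $\nu(S)$ of $(J, I)$. More generally, a \emph{profile} is the law of a pair $(J, I)$ taking values in $\mathbb{Z}_{\geq 0} \times \{0,1\}$ with $\bE[J] < \infty$. For a profile, we denote $y \triangleq \Pr[I = 1]$ and $z \triangleq 1 - y$. All our functions depend on a profile only through the six numbers $\bE[J]$, $y$ and $\Pr[J = j, I = i]$ for $j, i \in \{0,1\}$. Thus, we view profiles as points of a full-dimensional convex set $\Omega \subseteq \bR^6$, and we write $[j, i]$ for the point of the constant pair $(j, i)$. An \emph{extension} from a profile $\nu$ to a profile $\nu'$ is a coupling in which $J \leq J'$ and $I \leq I'$. Its \emph{size} and \emph{direction} are
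\[
	s \triangleq \bE[J' - J + I' - I] \enspace, \qquad
	\vd \triangleq \bE\big[(J' - J)([J + 1, I] - [J, I]) + (I' - I)([J, 1] - [J, 0])\big] \enspace.
\]

Let $\bg \triangleq 1 - \gamma$ and $c \triangleq \bg / \gamma$. Our basic building block is $\phi(j) \triangleq j / \gamma - c \cdot \one[j = 1]$, which makes an element worth $1$ when it is alone in its part and $1/\gamma$ otherwise. If $P_\tau$ is a Poisson variable of mean $\tau$, then $\bE[\phi(P_\tau)] = \ell(\tau)$. We also need the constants
\[
	\xi \triangleq (1 - t)e^{-t} \enspace, \qquad
	\zeta \triangleq \frac{1 - \xi}{2} \enspace, \qquad
	a \triangleq \frac{1}{\ell'(t)} = \frac{1}{1 + 2c\zeta} \enspace, \qquad
	p \triangleq \frac{1 - a}{1 - \zeta} \enspace, \qquad
	\kappa \triangleq \frac{t - a}{1 - \zeta} \enspace.
\]
Note that $0 < \zeta < 1/2$ and $t / a = 1 + ct^2e^{-t}$, and hence, $\gamma < a < t$. The increments $w_j \triangleq a(\phi(j + 1) - \phi(j))$ are $w_0 = a$, $w_1 = a(1 + 2c)$, and $w_j = a(1 + c) = a / \gamma$ for $j \geq 2$.

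For $\tau, \sigma \geq 0$, let $\nu_{\tau,\sigma}$ be the profile obtained from $\nu$ by adding an independent $P_\tau$ to $J$, and independently raising $I$ to $1$ with probability $1 - e^{-\sigma}$. This is an affine map of $\Omega$. For a non-negative integer random variable $X$ and a profile $\nu$, we define
\begin{align*}
	H_0(X) &\triangleq \min\Big\{\bE[X], \; \min_{\tau \geq 0} \{t - a + a \cdot \bE[\phi(X + P_\tau)] - \tau\}\Big\} \enspace, \\
	h(\nu) &\triangleq a \cdot \bE[\phi(J)] + p \cdot \Pr[J = I = 1] + \kappa \cdot (z - \zeta)^+ + \ln(1/z) \enspace,
\end{align*}
and
\[
	H_1(\nu) \triangleq H_0(J + I) + \Lambda(y) \enspace, \quad
	H_2(\nu) \triangleq H_0(J) + \ln(1/z) \enspace, \quad
	H_3(\nu) \triangleq \min_{\tau, \sigma \geq 0} \{h(\nu_{\tau,\sigma}) - \tau - \sigma\} \enspace.
\]
Here, $\Lambda(y) \triangleq \frac{\eta}{\ln K} \int_0^y (\ln(v / y_0))^+ \, \mathrm{d}v$, and $H_2 = H_3 = \infty$ when $z = 0$. Our objective is roughly $1 - g$, where
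\[
	g \triangleq e^{-\gamma H} \qquad \text{and} \qquad H \triangleq \min\{H_1, H_2 + Cy_0, H_3 + Cy_0\} \enspace.
\]
The parameter $\eta > 0$ is arbitrary, $C$ is large enough in terms of $\gamma$, $K$ is large enough in terms of $\gamma$ and $\eta$, and $y_0 > 0$ is small enough that $e^{-\gamma\Lambda(1)} \leq \eta$. Intuitively, $H_1$ is all that the algorithm gets to see, $H_2$ makes $O$ valuable, and $H_3$ prevents the value from rising too quickly when elements of $O$ are added to empty parts.

\begin{observation} \label{obs:basic}
The function $g$ is bounded and Lipschitz, and $g([0,1]) \leq \eta$. For profiles with $y \leq y_0$, it depends only on the law of $J + I$, it equals $1$ if $J + I = 0$, and it is at least $e^{-\gamma t}$ if $J + I \leq 1$.
\end{observation}
\begin{proof}
The derivative $\ell'(\tau) = 1 + c(1 - (1 - \tau)e^{-\tau})$ is at most $1/a$ for $\tau \leq t$ and at least $1/a$ for $\tau \geq t$. Hence, $t - a + a\ell(\tau) \geq \tau$ for all $\tau$, which implies $H_0 \geq 0$. In particular, $H_0(0) = 0$. Choosing $\tau = 0$ shows that $H_0(X) \leq t$ when $X \leq 1$.

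The minima over $\tau$ are attained because $a > \gamma$. In the definition of $H_3$, the term $-\sigma$ cancels the change in the logarithm. What remains is piecewise linear in $e^{-\sigma}$, and is minimized either at $\sigma = 0$ or when $ze^{-\sigma} = \zeta$. If $y = 0$, the first option gives $t - a + a \cdot \bE[\phi(J + P_\tau)] - \tau$. The second gives at least $\bE[J]$ because $a\phi(j) + (1 - a) \cdot \one[j = 1] \geq j$. Thus, $H_3 \geq H_2 = H_0(J)$ when $y = 0$.

The functions $H_0$, $H_2 - \ln(1/z)$ and $H_3 - \ln(1/z)$ are minima of uniformly Lipschitz functions, and the profiles of $(J, I)$ and $(J + I, 0)$ are at distance $O(y)$. Therefore, for $C$ large enough,
\[
	\min\{H_2, H_3\} \geq H_0(J + I) + \ln(1/z) - Cy \enspace.
\]
This shows that $H = H_0(J + I)$ when $y \leq y_0$, and that $H \geq -C$. It also shows that truncating $\ln(1/z)$ at $C + \Lambda(1)$ does not change $H$, and so $g$ is bounded and Lipschitz. Finally, $H([0,1]) \geq \Lambda(1)$.
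\end{proof}

The next lemma is a continuous form of weak submodularity. Its proof is technical, and therefore, we first show that it implies Theorem~\ref{thm:hardness}.

\begin{lemma} \label{lem:continuous}
For almost every point $\nu \in \Omega$ and every extension from a profile at this point to a profile $\nu'$,
\begin{equation} \label{eq:continuous}
	g(\nu') \geq g(\nu) + \gamma^{-1} \cdot \nabla g(\nu) \cdot \vd - \eta s \enspace.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
Let $\tilde{g}(\nu) \triangleq \bE[g((1 - \theta)\nu + \theta\omega)]$, where $\omega$ is a random point whose density is smooth and compactly supported in the interior of $\Omega$. We choose $\theta \in (0, y_0/2]$ small enough that $|\tilde{g} - g| \leq \eta$ on profiles with $J + I \leq 1$. The function $\tilde{g}$ has bounded second derivatives, and it depends only on the law of $J + I$ when $y \leq y_0/2$. Mixing an extension with the trivial extension of a profile at $\omega$ multiplies its size and direction by $1 - \theta$. Thus, by averaging, $\tilde{g}$ obeys~\eqref{eq:continuous} for \emph{every} profile. Define
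\[
	\hat{f}(S) \triangleq \tilde{g}(\nu(\varnothing)) - \tilde{g}(\nu(S)) + \frac{2\eta}{c} \cdot \frac{|S|}{k}
	\qquad \text{and} \qquad
	f_O(S) \triangleq \min\{1, \hat{f}(S)\} \enspace.
\]
For $S \subseteq T$, the choice of a random part gives an extension from $\nu(S)$ to $\nu(T)$ of size $s = |T \setminus S| / k$ and direction $\sum_{u \in T \setminus S} (\nu(S + u) - \nu(S))$. Each term of this sum has norm $O(1/k)$. Hence, by~\eqref{eq:continuous} and Taylor's theorem, for large enough $k$,
\[
	\frac{1}{\gamma} \sum_{u \in T \setminus S} \hat{f}(u \mid S) - \hat{f}(T \mid S) \geq -\eta s - O(s/k) + 2\eta s \geq 0 \enspace.
\]
So $\hat{f}$ obeys~\eqref{eq:weak}. Since $\gamma < 1$, the special case $T = S + u$ shows that $\hat{f}$ is monotone, and thus, also non-negative. The function $f_O$ inherits these properties: either the truncation affects none of the marginals in~\eqref{eq:weak}, or one of them equals $1 - f_O(S) \geq f_O(T \mid S)$.

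Let $f_\varnothing$ be defined in the same way, but with no hidden elements. By Observation~\ref{obs:basic}, $f_O(O) \geq 1 - 3\eta$, while $f_\varnothing(S) \leq 1 - e^{-\gamma t} + 2\eta + 2\eta/c$ for every independent set $S$. Since $\tilde{g}$ is bounded, there is a constant $C'$ such that $f_O(S) = f_\varnothing(S) = 1$ whenever $|S| \geq C'k$. Set $m \triangleq \lceil 4C'/y_0 \rceil$. For a fixed smaller set $S$, the variable $|S \cap O|$ is a sum of $k$ independent indicators, and its mean is at most $y_0k/4$. By Hoeffding's inequality, with probability at least $1 - e^{-y_0^2k/8}$ it is at most $y_0k/2$, in which case $f_O(S) = f_\varnothing(S)$.

Consider now an algorithm that makes at most $e^{y_0^2k/16}$ queries. Fix its random bits and run it on $f_\varnothing$. By the union bound, with probability $1 - o(1)$ over $O$, the functions $f_O$ and $f_\varnothing$ agree on all the queries and on the output, and then the algorithm behaves in the same way on $f_O$. Thus, for some $O$, the expected value of its output is at most $1 - e^{-\gamma t} + 2\eta + 2\eta/c + o(1)$. The theorem follows by choosing $\eta$ small enough, since $n = mk$.
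\end{proof}

The rest of this section proves Lemma~\ref{lem:continuous}. We begin with some relations between our constants and the two additional constants
\[
	D \triangleq \gamma(t - a) = \gamma\kappa(1 - \zeta)
	\qquad \text{and} \qquad
	\chi \triangleq \Big(\frac{\gamma(a + p)}{a} - 1\Big)^+ = \bg \cdot \frac{(1 - 3\xi)^+}{1 + \xi} \enspace.
\]

\begin{observation} \label{obs:constants}
The following hold.
\begin{enumerate}
	\item[(i)] $p \leq \min\{2ca, 2\bg\}$, $\kappa \leq \min\{a, 2p/5\}$, and $\kappa \leq 1 - a \leq \bg$.
	\item[(ii)] $\chi \leq \min\{\bg, \gamma(1 - \zeta)\}$.
	\item[(iii)] $(1 - \delta)^\gamma (1 + \theta^2 D) \geq 1 - a\delta$ whenever $\theta \in [0,1]$ and $\delta = \theta(1 - \zeta)$.
\end{enumerate}
\end{observation}
\begin{proof}
The equality $\ell(t) = 1$ gives $c = \frac{1 - t}{t(1 - e^{-t})}$ and $\bg = \frac{1 - t}{1 - te^{-t}}$. We treat all the constants as functions of $t$, and note that $c$, $\bg$ and $\xi$ are decreasing.

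For (i), the bounds on $p$ follow from $1 - a = 2ca\zeta \leq \bg$ and $\zeta \leq 1/2$. Since $\xi \geq 1 - 2t$, we have $\zeta \leq t$. Hence, $t/a - 1 = t(1 - t)/(e^t - 1) \leq 1 - \zeta$, which means $\kappa \leq a$. Finally, $\kappa / p = t^2 / (e^t - 1 + t) \leq t / (2 + t/2) \leq 2/5$, and so $\kappa \leq 1 - a$ because $p \leq 2(1 - a)$.

For (ii), the first bound is immediate, and the second is equivalent to $2c(1 - 3\xi) \leq (1 + \xi)^2$. Note that $\xi / c = te^{-t}(1 - e^{-t})$ is increasing. If $t \geq 0.52$, then $c \leq 8\xi$, and $16\xi(1 - 3\xi) = (1 + \xi)^2 - (7\xi - 1)^2$. If $t \leq 0.46$, then $\xi > 1/3$. In the remaining range, $c \leq 10\xi$ and $\xi \geq 1/4$, and thus, $2c(1 - 3\xi) \leq 5/4 \leq (1 + \xi)^2$.

For (iii), consider first $\theta = 1$. As $1 - a(1 - \zeta) = w_1\zeta$, multiplying by $\gamma\zeta^{-\gamma}/a$ turns the inequality into
\[
	1 - \bg\xi + \gamma\bg t^2e^{-t} \geq (1 + \bg)\zeta^{\bg} \enspace.
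\]
Let $A(t) \triangleq t^2e^{-t} + \xi^2/2$. By the binomial series, $(2\zeta)^{\bg} = (1 - \xi)^{\bg} \leq 1 - \bg\xi - \gamma\bg\xi^2/2$, and so it suffices to show that $A(t) \geq \zeta^{\bg} \cdot (1 + \bg - 2^{\bg}) / (\gamma\bg)$. We have
\[
	\frac{1 + \bg - 2^{\bg}}{\gamma\bg}
	= \sum_{j \geq 2} \frac{(\ln 2)^j}{j!} (1 + \bg + \dotsb + \bg^{j-2})
	\leq 0.307 + 0.08\bg
	\leq 0.307 \cdot 1.3^{\bg} \enspace,
\]
where the first inequality holds since the series is convex in $\bg$, and equals $1 - \ln 2$ at $0$ and $2\ln 2 - 1$ at $1$. It remains to show that $A(t) \geq B(t) \triangleq 0.307 \cdot (1.3\zeta)^{\bg}$. The function $B$ is increasing. Since $A'(t) = (2 - t)e^{-t}(t - \xi)$, the function $A$ decreases up to the point $t_0 \in (0.4, 0.41)$ at which $t = \xi$, and then increases. Its minimum is $t_0^2(e^{-t_0} + 1/2) \geq 0.187$. Direct evaluation gives the following bounds.
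\[
\begin{array}{c|ccccccc}
	t & 0.54 & 0.60 & 0.65 & 0.70 & 0.77 & 0.86 & 1 \\ \hline
	A(t) \geq & 0.205 & 0.221 & 0.237 & 0.254 & 0.280 & 0.314 & \\
	B(t) \leq & 0.187 & 0.205 & 0.220 & 0.234 & 0.253 & 0.276 & 0.307
\end{array}
\]
The first bound on $B$ handles $t \leq 0.54$. Each later interval is handled by comparing $A$ at its left endpoint with $B$ at its right endpoint.

For a general $\theta$, let $\Xi(\delta) \triangleq (1 - a\delta)(1 - \delta)^{-\gamma} - 1$. For $j \geq 1$, the coefficient of $\delta^j$ in the power series of $\Xi$ has the sign of $1 - \bg/j - a$, which is negative for $j = 1$ and increases to $1 - a$. Let $j_0 \geq 2$ be the first index for which it is non-negative. Then, $\Xi(\delta) / \delta^{j_0}$ is non-decreasing, and hence, $\Xi(\delta) \leq \theta^{j_0} \cdot \Xi(1 - \zeta) \leq \theta^{j_0} D \leq \theta^2 D$.
\end{proof}

Let us call a sequence $\psi$ \emph{weakly concave} if it is non-decreasing and $\gamma(\psi(j') - \psi(j)) \leq (j' - j)(\psi(j + 1) - \psi(j))$ for all $j \leq j'$. The sequence $\phi$ is weakly concave, and therefore, so is $j \mapsto \bE[\phi(j + P_\tau)]$. Define $\varphi(j, i) \triangleq a\phi(j) + p \cdot \one[j = i = 1]$. The sequence $\varphi(\cdot, 1)$ is also weakly concave, because all its increments are at least $a$ (as $p \leq 2ca$) and $\varphi(j, 1) = aj/\gamma$ for $j \neq 1$. Given an extension with $z > 0$, we denote
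\[
	\rho \triangleq \frac{z'}{z} \enspace, \quad
	\delta \triangleq 1 - \rho \enspace, \quad
	\beta \triangleq \bE[(J' - J)(\varphi(J + 1, I) - \varphi(J, I))] \enspace, \quad
	\mu \triangleq p \cdot \Pr[J = 1, I < I'] \enspace.
\]
By weak concavity, $\gamma(\varphi(J', I') - \varphi(J, I))$ is at most the expression averaged in $\beta$, unless $I < I'$ and $J' = 1$. In the last situation, it exceeds this expression by $\gamma p$ if $J = 1$, and by at most $\chi a$ if $J = 0$. The event that $I < I'$, $J = 0$ and $J' = 1$ has probability at most $\min\{\beta / a, z\delta\}$. Using $e^v \geq 1 + v$, we conclude that
\begin{equation} \label{eq:h-change}
	e^{-\gamma(h(\nu') - h(\nu))} \geq \rho^\gamma \cdot \big[1 + \gamma\kappa \min\{z\delta, (z - \zeta)^+\} - \beta - \gamma\mu - \chi \min\{\beta, az\delta\}\big] \enspace.
\end{equation}
The next two lemmas apply this bound to extensions that start without hidden elements and to general extensions, respectively.

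\begin{lemma} \label{lem:enter}
Consider an extension with $y = 0$ and $\bE[w_J] \geq 1$, and let $h'$ be the minimum of $h(\nu')$ and $t - a + a \cdot \bE[\phi(J')] + \ln(1/z')$. Then, $e^{-\gamma(h' - h(\nu))} \geq 1 - \bE[(J' - J + I') w_J]$.
\end{lemma}
\begin{proof}
Let $\alpha \triangleq \bE[I'(w_J - a)]$, so that the right hand side is $1 - \beta - a\delta - \alpha$. We have $\alpha \geq \mu$ since $p \leq 2ca$. Also, $\alpha \geq 2ca(\zeta - \rho)$ since $\bE[w_J - a] \geq 1 - a = 2ca\zeta$ and $0 \leq w_J - a \leq 2ca$. Let $\theta \triangleq \min\{1, \delta / (1 - \zeta)\}$. The second option for $h'$ shows that the left hand side is at least $\rho^\gamma(1 - \beta)$, and by~\eqref{eq:h-change}, the first option shows that it is at least $\rho^\gamma(1 + \theta D - \beta - \gamma\alpha - \chi\beta)$. Averaging these bounds with weights $1 - \theta$ and $\theta$, it suffices to show that
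\[
	\big[\rho^\gamma(1 + \theta^2 D) - (1 - a\delta)\big] + \alpha(1 - \theta\gamma\rho^\gamma) + \beta\big(1 - \rho^\gamma(1 + \theta\chi)\big) \geq 0 \enspace.
\]
The last term is non-negative because $\rho^\gamma \leq 1 - \gamma\delta$ and $\theta\chi \leq \gamma\delta$. Thus, for $\rho \geq \zeta$ we are done by Observation~\ref{obs:constants}(iii). For $\rho \leq \zeta$, we have $\theta = 1$, and after substituting $\alpha \geq 2ca(\zeta - \rho)$, it suffices to show that
\[
	1 + D \geq w_1\rho^{\bg} + 2\bg a(\zeta - \rho) \enspace.
\]
This holds for $\rho = \zeta$ by Observation~\ref{obs:constants}(iii). It also holds for smaller $\rho$ because the derivative of the right hand side is $\bg(w_1\rho^{-\gamma} - 2a) \geq \bg a((1 + \bg)2^\gamma - 2) \geq 0$.
\end{proof}

\begin{lemma} \label{lem:inside}
Consider an extension with $z > 0$. Let $\kappa'$ be a subgradient of $\kappa(z - \zeta)^+$ at $z$, and assume that $p \cdot \Pr[J = 1, I = 0] \geq \kappa' z$. Then, $e^{-\gamma(h(\nu') - h(\nu))} \geq 1 - (\beta + \mu + \delta - \kappa' z\delta)$.
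\end{lemma}
\begin{proof}
The assumption implies $\mu \geq z(\kappa' - p\rho)^+$. Thus, writing $r \triangleq \rho^\gamma$, by~\eqref{eq:h-change} it suffices to show that
\begin{equation} \label{eq:goal}
	r - \rho + \gamma\kappa r \min\{z\delta, (z - \zeta)^+\} \geq z \cdot \big[v + a\delta((1 + \chi)r - 1)^+\big] \enspace,
\end{equation}
where $v \triangleq \kappa'\delta - (\kappa' - p\rho)^+(1 - \gamma r)$. By continuity, we may assume $\rho > 0$. If $z < \zeta$, then $\kappa' = 0$, and increasing $z$ to $\zeta$ only makes~\eqref{eq:goal} harder. If $z > \zeta$, then $\kappa' = \kappa$, and the difference between the two sides is concave in $z \in [\zeta, 1]$. Hence, we only need to consider $z = \zeta$ (with any $\kappa' \in [0, \kappa]$) and $z = 1$ (with $\kappa' = \kappa$). Below, we freely use Observation~\ref{obs:constants}, and also the inequality $r - \rho \geq \bg\delta r$, which is equivalent to $\rho^{\bg} \leq 1 - \bg\delta$. We also note that
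\begin{equation} \label{eq:small-rho}
	\text{if } p\rho \leq \kappa', \text{ then } \rho \leq 2/5 \text{ and } v = p\rho\delta + (\kappa' - p\rho)(\gamma r - \rho) \enspace.
\end{equation}

\paragraph{Case 1: \boldmath$(1 + \chi)r > 1$.}
Since $v \leq \kappa'\delta$ and $\kappa' \leq a$, the right hand side of~\eqref{eq:goal} is at most $z\delta r(\kappa' + a\chi)$. For $z = \zeta$, this is at most $\bg\delta r$. For $z = 1$, it is at most $\delta r(\gamma\kappa + \bg\kappa + \bg a) \leq \delta r(\gamma\kappa + \bg)$. This suffices because $\zeta^\gamma \leq 1 - \gamma(1 - \zeta) \leq 1 - \chi$ implies $\rho > \zeta$, and so the minimum in~\eqref{eq:goal} is $\delta$.

\paragraph{Case 2: \boldmath$(1 + \chi)r \leq 1$ and $z = \zeta$.}
It suffices to show that $v \leq 2\bg\delta r$. If $\kappa' \leq p\rho$, then $v \leq p\rho\delta \leq 2\bg\delta r$. Otherwise, \eqref{eq:small-rho} gives $\delta \geq 1/2$ and $v \leq 2\bg\rho\delta + \bg(r - \rho) \leq 2\bg\delta r$.

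\paragraph{Case 3: \boldmath$(1 + \chi)r \leq 1$ and $z = 1$.}
For every $\rho \geq \zeta$, Observation~\ref{obs:constants}(iii) gives $r(1 + \gamma\kappa\delta) \geq 1 - a\delta \geq \rho + \kappa\delta$, which implies~\eqref{eq:goal}. For $\rho \leq \zeta$, we need to show that $r(1 + D) - \rho \geq v$. We just saw this for $\rho = \zeta$, and the difference between the two sides is concave for $\rho \geq \kappa/p$. Thus, we may assume $\rho \leq \kappa/p$. Using~\eqref{eq:small-rho} and $D \geq \gamma\kappa/2$, it suffices to show that $r - \rho \geq p\rho(\delta - \gamma r/2) + (\kappa - p\rho)(\gamma r/2 - \rho)$. Letting $M \triangleq r/\rho = \rho^{-\bg}$, this in turn follows from
\[
	M - 1 \geq \bg(2 - (2 + \gamma)\rho) + \bg(\gamma M/2 - 1)^+ \enspace.
\]
If $\gamma M > 2$, then the right hand side is at most $\bg\gamma M \leq M/4 \leq M - 1$. Otherwise, let $L \triangleq \ln(1/\rho)$. Since $\rho \leq 2/5$, we have $L^2/2 \geq \rho$, and hence, $M - 1 \geq \bg(L + \bg\rho)$. The inequality now follows from $L + 3\rho \geq 1 + \ln 3 > 2$.
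\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:continuous}]
By Rademacher's theorem, we may assume that $\nu$ is an interior point of $\Omega$, that $H$ is differentiable at $\nu$, and that $z \neq \zeta$. We need to show that $g(\nu') \geq g(\nu) \cdot (1 - \nabla H(\nu) \cdot \vd) - \eta s$. Any differentiable function that upper bounds $H$ near $\nu$ and equals it at $\nu$ has the same gradient at $\nu$, and we use this to compute $\nabla H(\nu)$. Note that every option in the minimum defining $H_0(X)$ has the form $\bE[\psi(X)]$ for a weakly concave sequence $\psi$. We consider three cases, according to the term that attains the minimum defining $H(\nu)$.

\paragraph{Case 1: \boldmath$H(\nu) = H_1(\nu)$.}
Let $X \triangleq J + I$ and $X' \triangleq J' + I'$, let $\psi$ be the optimal option for $H_0(X)$, and let $W \triangleq \bE[(X' - X)(\psi(X + 1) - \psi(X))]$. Then, $\nabla H(\nu) \cdot \vd = W + \Lambda'(y)(y' - y)$. If $y' \leq K \max\{y, y_0\}$, then $\Lambda'(y') \leq \Lambda'(y) + \eta$. Together with the weak concavity of $\psi$, this gives $\gamma(H(\nu') - H(\nu)) \leq \nabla H(\nu) \cdot \vd + \eta s$, which suffices since $g(\nu) \leq 1$.

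Assume now that $y' > K \max\{y, y_0\}$. We treat the hidden elements already present in $\nu$ as ordinary elements, and consider the extension from $(X, 0)$ to $(J' + I, I' - I)$. Denote by $\nu''$ the profile of the last pair, and let $g^* \triangleq e^{-\gamma\min\{H_2, H_3\}}$. We claim that
\begin{equation} \label{eq:long}
	g^*(\nu'') \geq e^{-\gamma H_0(X)} \cdot (1 - W) \enspace.
\end{equation}
If $\psi(j) = j$, this follows from $H_2(\nu'') \leq H_0(X) + \bE[J' - J] + \ln(1/z'')$ and $W = \bE[J' - J] + 1 - z''$. Otherwise, $\psi$ corresponds to some $\tau$, whose optimality implies $\bE[w_{X + P_\tau}] \geq 1$. Add the same $P_\tau$ to both sides of the extension, and apply Lemma~\ref{lem:enter}. The two options for $h'$ in this lemma upper bound $H_3(\nu'') + \tau$ and $H_2(\nu'') + \tau$, and the value of $h$ at the start of the extension is $H_0(X) + \tau$. This proves~\eqref{eq:long}. As $g^* \geq 0$ and $g(\nu) \leq e^{-\gamma H_0(X)}$, we get $g^*(\nu'') \geq g(\nu) \cdot (1 - W)$.

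It remains to show that $g(\nu') \geq g^*(\nu'') - \eta s$. In what follows, the hidden constants depend only on $\gamma$. The function $g^*$ is the product of $z^\gamma$ and a bounded Lipschitz function, the distance between $\nu'$ and $\nu''$ is $O(y)$, and $z'' = z' + y$. The difference $(z' + y)^\gamma - (z')^\gamma$ is at most $2y$ if $y' \leq 1/2$, and at most $y^\gamma \leq K^{-\gamma} \leq 2K^{-\gamma}y'$ otherwise. Since $g \geq e^{-\gamma Cy_0} g^*$ and $\max\{y, y_0\} \leq y'/K$, we obtain $g(\nu') \geq g^*(\nu'') - O(K^{-\gamma}y')$. This is enough for large $K$ because $y' \leq 2(y' - y) \leq 2s$.

\paragraph{Case 2: \boldmath$H(\nu) = H_2(\nu) + Cy_0$.}
Let $\psi$ be the optimal option for $H_0(J)$, and let $W \triangleq \bE[(J' - J)(\psi(J + 1) - \psi(J))] \geq 0$. Then, $\nabla H(\nu) \cdot \vd = W + \delta$, and $g(\nu') / g(\nu) \geq \rho^\gamma e^{-W} \geq \rho - W = 1 - (W + \delta)$.

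\paragraph{Case 3: \boldmath$H(\nu) = H_3(\nu) + Cy_0$.}
Let $(\tau, \sigma)$ be optimal for $H_3(\nu)$. Applying the same random changes to both sides of the extension yields an extension from $\nu_{\tau,\sigma}$ to $\nu'_{\tau,\sigma}$, whose direction is the image of $\vd$ under the linear part of the map $\nu \mapsto \nu_{\tau,\sigma}$. From now on, $J, I, z, \beta, \mu$ and $\delta$ refer to this new extension. Let $Z \triangleq p \cdot \Pr[J = 1, I = 0]$, and let $\kappa'$ be $0$, $Z/\zeta$ or $\kappa$ according to whether $z$ is smaller than, equal to or larger than $\zeta$.

The derivative of $h(\nu_{\tau,\sigma}) - \sigma$ with respect to $\sigma$ is $Z - \kappa z$ in the range $z > \zeta$. Thus, if $z > \zeta$, the optimality of $\sigma$ implies $Z \geq \kappa z$. If $z = \zeta$, then $\sigma > 0$ by our assumption on $\nu$, and the optimality of $\sigma$ implies $Z \leq \kappa\zeta$. In all cases, $\kappa'$ obeys the conditions of Lemma~\ref{lem:inside}.

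Let $\hat{h}$ be obtained from $h$ by replacing $\kappa(z - \zeta)^+$ with $\kappa'(z - \zeta)$. We claim that $\nabla H(\nu)$ is the gradient of $\nu \mapsto \hat{h}(\nu_{\tau,\sigma})$. If $z \neq \zeta$, this follows by keeping $(\tau, \sigma)$ fixed near $\nu$. If $z = \zeta$, we instead let $\sigma$ vary with the profile so as to maintain $z = \zeta$. Then $h$ and $\hat{h}$ coincide, and the change in $\sigma$ does not affect the gradient because the derivative of $\hat{h}(\nu_{\tau,\sigma}) - \sigma$ with respect to $\sigma$ is $Z - \kappa'\zeta = 0$. Therefore, $\nabla H(\nu) \cdot \vd = \beta + \mu + \delta - \kappa' z\delta$. Since $H(\nu') - H(\nu) \leq h(\nu'_{\tau,\sigma}) - h(\nu_{\tau,\sigma})$, Lemma~\ref{lem:inside} completes the proof.
\end{proof}

\end{document}
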